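# OPTIMAL COMPETITIVE RATIOS FOR CERTIFIED MODEL SELECTION WITH A MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A completion certificate is a set of gold labels that fixes the best of $M$ models on a finite pool, whatever the other labels are. Recent acquisition rules come empirically within a factor of two of the smallest certificate. We determine what factor can be guaranteed, for unit item weights and unique winners. The answer depends on the margin $\gamma$, the winner's smallest lead over a rival as a fraction of their disagreements. Up to an additive label cost depending only on $M$ and $\gamma$, the optimal randomized competitive ratio is $\Theta(\min\{M,\sqrt{M/\gamma}\})$ for $\gamma\le1/2$. We also find the leading constant. For fixed $\gamma$ and growing $M$, the ratio is asymptotic to $\frac14\sqrt{M/\gamma}$ when $\gamma\le1/2$ and to $\frac12\sqrt{(1-\gamma)M}$ when $1/2\le\gamma<1$. The same formulas hold for certifying the exact winner at every deployment cost cap, provided each cap has margin $\gamma$. For a single winner, a simple parameter-free rule has ratio $O(\sqrt{M/\gamma})$ with no additive cost. Deterministic policies have ratio at least $(1-\gamma)M$. At every fixed $\gamma<1$, the FRONTIERCUT and CERTSELECT rules can use $\Omega(M)$ times as many labels as another online policy. Their worst-case ratios can therefore be improved from order $M$ to order $\sqrt M$, and no further.

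## 1 INTRODUCTION

When the predictions of several models are cached on one evaluation pool, the cost of choosing among them is the cost of gold labels. Labeling can end once no assignment of the missing labels changes the winner. Anonymous (2026) characterizes these *completion certificates* for categorical predictions and extends them to maps that choose a model at each deployment cost cap.

This characterization settles when to stop and leaves open which items to label. The same work proposes two acquisition rules, FRONTIERCUT and CERTSELECT, and compares them with a hindsight lower bound on the smallest certificate. The median ratios on its main benchmark are 1.66 and 1.63. No guarantee accompanies these measurements, and they do not show whether a better online rule could close the gap.

We study the worst case of this ratio. With $M$ candidates, any rule that skips unanimous items uses at most $M$ times the smallest certificate. No policy has a better guarantee on all instances, but the instances that prove this are nearly tied. We therefore ask what is possible when the winner is clearly better than its rivals. We say that it has *margin* $\gamma$ if its lead over each rival is at least a $\gamma$ fraction of their disagreements.

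A constant margin makes the winner easy to guess, since a logarithmic number of sampled disagreements per pair identifies it with high probability. It does not make a small certificate easy to find. A certificate can save labels by using items that count against many rivals at once, and such items can be hidden among others with identical predictions. A policy must either search for them or refute the rivals separately. Balancing these two costs gives a ratio of order $\sqrt{M/\gamma}$. Our upper bounds show that this obstruction determines even the leading constant (Table 1).

Our contributions are:

- We determine the optimal randomized ratio, including its leading constant for fixed $\gamma<1$ and large $M$. The lower bound uses binary labels and one winner. The upper bound covers categorical labels and entire cost maps with margin $\gamma$ at each cap (Theorem 4).
- We give a parameter-free rule, PLURALITYRACE, with ratio at most $15\sqrt{(M-1)/\gamma}$ on every single-winner instance of margin $\gamma$, with no additive cost (Theorem 7).
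- We construct instances on which FRONTIERCUT and CERTSELECT have ratio linear in $M$ while another online policy has ratio tending to one (Section 6).

**Table 1: Competitive ratios with unit weights and unique winners.** An additive cost depending on $M$ and $\gamma$ is allowed. In the first two rows, $\gamma$ is fixed and $M\to\infty$.

| Policy | Instances | Ratio |
|---|---|---|
| Best randomized | margin $\gamma\le1/2$ | $(1+o(1))\frac14\sqrt{M/\gamma}$ |
| Best randomized | margin $1/2\le\gamma<1$ | $(1+o(1))\frac12\sqrt{(1-\gamma)M}$ |
| Best randomized | no margin condition | $M$ |
| Best deterministic | margin $\gamma<1$ | between $(1-\gamma)M$ and $M$ |
| FRONTIERCUT | error-free winner, $M\ge5$ | at least $\lfloor(M-1)/2\rfloor$ |
| CERTSELECT | margin $\gamma<1$, $M\ge8$ | at least $1+(1-\gamma)\lfloor M/4\rfloor$ |

## 2 RELATED WORK

**Certificates for model choice.** Our setting, stopping test and evidence coefficients come from Anonymous (2026). Kuboyama (2026) gives a stopping test and covering program for rank-weighted scores. That work also contains the closest earlier lower bound: for two candidates with random confidence ranks and independent errors, every exact policy asymptotically reads twice the smallest certificate. Sui & Tang (2026) show that no bounded ratio is possible when each query evaluates only one candidate. Weng et al. (2026) study competitive waiting times for two classifiers under a given label order. These results do not give the dependence on the number of candidates or the margin when labels are shared.

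**Queries against the cheapest proof.** Comparing a query algorithm with the smallest certificate of its input is a standard approach (Charikar et al., 2002; Grossman et al., 2020). Our construction for nearly tied candidates is a threshold version of the familiar AND-of-ORs example in decision-tree complexity (Saks & Wigderson, 1986). Erlebach et al. (2016) study finding the cheapest of several sets with uncertain element values, where the optimal deterministic ratio grows with the set size.

**Stochastic covering.** Goemans & Vondrák (2006) analyze covering with random coefficients. Megow & Schlöter (2023) obtain a polylogarithmic ratio for set selection when values are independent and each exceeds the midpoint of its range with constant probability. We borrow two ideas from this literature: replacing unknown coefficients by their means, and probing the alternative with the most optimistic bound. Our labels are arbitrary, and the margin constrains only pairwise totals. Under this condition a polylogarithmic ratio is impossible.

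## 3 PROBLEM SETTING AND OPTIMAL RATIO

This section defines the ratio, reduces certification to $M-1$ pairwise comparisons and states the main theorem. Sections 4 and 5 give its two directions.

### 3.1 Certificates, Margins and Policies

There are $M\ge2$ candidates and $N$ items, and we write $m=M-1$. Candidate $a$ predicts $p_{ia}$ on item $i$, whose unknown label is $y_i$. Both lie in a finite alphabet. The score $S_a$ counts correct predictions. Let $\Delta_{ab}=\{i:p_{ia}\ne p_{ib}\}$ and $D_{ab}=|\Delta_{ab}|$. The set $I$ of *informative* items consists of those on which some two candidates disagree.

Cost caps define nested feasible sets $A_1\subset\dots\subset A_R$, called *regions*, where $A_R$ contains all candidates. We assume that each region has a unique highest-scoring candidate $a_r$. The case $R=1$ is the *single-winner* problem.

**Definition 1 (Certificate and margin).** An item set $O$ is a *certificate* if every $a_r$ is the unique winner of $A_r$ under every labeling that agrees with $y$ on $O$. We write $O^*$ for a smallest certificate and $C=|O^*|$. An instance has *margin* $\gamma\in(0,1]$ if
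$$S_{a_r}-S_b\ge\gamma D_{a_rb}\qquad\text{for all } r \text{ and all } b\in A_r\setminus\{a_r\}.$$

A policy sees the predictions and regions, queries labels adaptively, and may stop only when it holds a certificate. Let $L$ be the number of distinct labels it acquires. The labels are fixed before the policy makes its random choices. The margin restricts the instances on which we measure cost. A certificate must still be valid for all completions, including those with smaller margin.

**Definition 2 (Competitive ratio).** A policy is *$c$-competitive* at $(M,\gamma)$ if there is a constant $K$, depending on $M$, $\gamma$ and $c$ but not on the pool, such that $\mathbb E L\le cC+K$ on every instance with $M$ candidates and margin $\gamma$. Let $\rho(M,\gamma)$ be the infimum of achievable $c$ for the single-winner problem. Let $\rho_{\rm map}(M,\gamma)$ be the infimum when any number of regions is allowed.

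Clearly $\rho\le\rho_{\rm map}$. Allowing $K$ makes our lower bounds stronger, because they must persist as the pool grows.

### 3.2 Evidence and the Linear Baseline

For an ordered pair $k=(a,b)$, write $\Delta_k=\Delta_{ab}$ and $D_k=D_{ab}$. An item $i\in\Delta_k$ supplies *evidence* $e_{ki}=1$ if $y_i=p_{ia}$, $e_{ki}=0$ if $y_i=p_{ib}$, and $e_{ki}=1/2$ otherwise. Items outside $\Delta_k$ supply none. Let $e_k(O)=\sum_{i\in O}e_{ki}$.

A labeled disagreement contributes $2e_{ki}-1$ to $S_a-S_b$, and an unlabeled one can contribute $-1$. Hence
$$\min_{\text{completions of }O}(S_a-S_b)=2e_k(O)-D_k.\tag{1}$$
This is Lemma 2 of Anonymous (2026) in our notation.

**Lemma 3 (Reduction to $m$ comparisons).** *The regional winners determine $m$ ordered pairs such that $O$ is a certificate exactly when $e_k(O)>D_k/2$ for each pair $k$. On an instance of margin $\gamma$, these pairs satisfy*
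$$e_k(I)\ge(1+\gamma)D_k/2,\qquad D_k<2C,\qquad|\Delta_k\setminus O^*|<C.$$
*Moreover, $I=\bigcup_k\Delta_k$ and $C\le|I|\le MC$.*

*Proof.* Compare $a_1$ with every other member of $A_1$. For $r\ge2$, the winner $a_r$ lies in $(A_r\setminus A_{r-1})\cup\{a_{r-1}\}$, and we compare it with every other member of this set. This gives $m$ comparisons, all of which a certificate must settle. They also suffice, by induction on $r$ and transitivity within each completion. Equation (1) gives the stated criterion, and with $O=I$ it gives the first inequality.

Each item supplies at most one unit of evidence, so $C\ge|\Delta_k\cap O^*|>D_k/2$. This gives the other two inequalities. The comparisons connect all candidates, so $I=\bigcup_k\Delta_k$ and $|I|\le C+mC$. Finally, $I$ is itself a certificate. ∎

Thus every policy that queries only informative items is $M$-competitive.

### 3.3 The Optimal Ratio

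Define
$$\alpha=\max\{\gamma,1/2\},\qquad\rho_0=\frac12\sqrt{\frac{\alpha(1-\alpha)\,m}{\gamma}}.\tag{2}$$
Then $\rho_0=\frac14\sqrt{m/\gamma}$ for $\gamma\le1/2$, and $\rho_0=\frac12\sqrt{(1-\gamma)m}$ for $\gamma\ge1/2$.

**Theorem 4 (Optimal competitive ratio).**

*(a) For all $M\ge2$ and $0<\gamma\le1/2$,*
$$\tfrac18\min\{m,\sqrt{m/\gamma}\}\le\rho(M,\gamma)\le\rho_{\rm map}(M,\gamma)\le\min\{M,\sqrt{2m/\gamma}\}.$$

*(b) Fix $\gamma_0<1$. Uniformly over $\gamma\le\gamma_0$ and $\gamma m\ge1$, both $\rho(M,\gamma)$ and $\rho_{\rm map}(M,\gamma)$ equal*
$$\big(1+O((\gamma m)^{-1/4})\big)\,\rho_0.$$

*The lower bounds hold already for binary labels.*

A margin starts to improve the order of the ratio at $\gamma\approx1/M$. To leading order, certifying all cost caps has the same ratio as certifying one winner. Appendix B.4 derives the theorem from Theorem 5, Lemma 8 and Theorem 9.

## 4 LOWER BOUNDS FOR ONLINE ACQUISITION

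We first construct instances in which the winner and all scores are known and only the positions of the useful labels are hidden. We then show that the square-root ratio needs a margin, randomization and an exact winner.

### 4.1 Hiding Evidence in Shared Blocks

**Theorem 5 (Randomized lower bound).** *For $0<\gamma<1$ and every integer $u$ with $1\le u\le m$,*
$$\rho(M,\gamma)\ge\frac12\min\Big\{(1-\alpha)u,\ \frac\alpha\gamma\Big\lfloor\frac mu\Big\rfloor\Big\}.$$
*The bound holds for binary labels, even if the policy is told every candidate's score.*

The construction divides the rivals into $u$ groups. The winner needs $d$ favorable labels against each rival. A block common to all rivals supplies all but $t=d/u$ of them. Each group has a block of about $(1-\alpha)d$ further items, in which $t$ favorable labels are hidden. Each rival also has a private block of about $\alpha d$ items. About $\gamma d$ of these are favorable, which creates the margin.

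In hindsight, the common block and the hidden labels form a certificate of size below $2d$. An online policy must search the group blocks or collect $t$ favorable labels separately for each rival. These options give the two terms of the minimum. Their product is largest when the group and private blocks have equal size. A margin above $1/2$ forces the private block to be larger, which explains the two regimes of Equation (2). Appendix A.2 gives the proof.

### 4.2 Margin, Randomization and Exactness

Anonymous (2026) also allows a tolerance $\epsilon_N$, measured in items. A certificate may then name any candidate that is within $\epsilon_N$ of the best score under every completion.

**Proposition 6 (Linear ratios).** *The following hold for binary labels and one region.*

*(a) For fixed $M$, $\rho(M,\gamma)\to M$ as $\gamma\to0$.*

*(b) For $\gamma<1$, no deterministic policy is $c$-competitive with $c<(1-\gamma)M$.*

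*(c) Suppose that instances may specify a tolerance, which applies to both the policy and the hindsight certificate. For $M\ge3$ and $\gamma<1$, no policy is $c$-competitive with $c<M-1$.*

Part (a) shows that the baseline of Lemma 3 is exactly optimal without a margin condition. Part (b) shows that randomization improves the ratio quadratically at a constant margin. The three constructions appear in Appendix A.3.

## 5 MARGIN-COMPETITIVE ACQUISITION

We give two policies, neither of which needs to know $\gamma$. PLURALITYRACE attains the square-root order for a single winner on pools of every size. PILOTCOVER attains the leading constant on large pools and handles cost maps.

### 5.1 PLURALITYRACE

Let $z_i$ be a most frequent prediction on item $i$, and let $f_i$ count the candidates that predict something else. Candidate $b$ departs from the plurality on $F_b=\{i:p_{ib}\ne z_i\}$. Given the labeled set $O$, define its optimistic score relative to $z$ by
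$$U_b(O)=|F_b\setminus O|+\sum_{i\in F_b\cap O}\big(\mathbb I[y_i=p_{ib}]-\mathbb I[y_i=z_i]\big).\tag{3}$$

**Algorithm 1 (PLURALITYRACE).** Alternate the following steps, and stop as soon as $O$ is a certificate.

1. Label an unlabeled item with the largest $f_i$.
2. Among candidates with $F_b\setminus O\ne\varnothing$, choose one with the largest $U_b(O)$. Label a uniformly random item of $F_b\setminus O$.

**Theorem 7 (Guarantee without an additive term).** *On every single-winner instance with margin $\gamma$, PLURALITYRACE satisfies*
$$\mathbb E L\le\min\{M,\,15\sqrt{m/\gamma}\}\;C.$$

For any threshold $g$, Step 1 exhausts the items with $f_i>g$ within $2mC/g$ rounds. Each remaining item affects at most $g$ optimistic scores. The existence of a small certificate then implies that only $O(gC)$ units of progress remain. Step 2 makes progress with probability at least $\gamma$. The threshold appears only in the analysis, where we take it of order $\sqrt{m\gamma}$ (Appendix B.1).

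### 5.2 PILOTCOVER and Cost Maps

Partition $I$ into *cells* according to which of the $m$ sets $\Delta_k$ contain each item. Let $\bar e_{ki}$ be the average of $e_{kj}$ over the items $j$ in the cell of $i$. A small pilot sample estimates these averages but does not locate the useful items within a cell. This leads to the program
$$V=\min_{x\in[0,1]^I}\sum_ix_i\quad\text{subject to}\quad\sum_i\bar e_{ki}x_i\ge D_k/2\quad\text{for all }k.\tag{4}$$
It is feasible at $x=1$. Averaging a solution within cells preserves its cost and its constraints, so some optimum is constant on cells.

PILOTCOVER guesses the regional winners by sampling, estimates program (4), labels items at the resulting rates and repairs any shortfall. Appendix B.2 specifies each step.

**Lemma 8 (Attaining the averaged program).** *On every instance with margin $\gamma$ and any number of regions, PILOTCOVER satisfies $\mathbb E L\le V+O_{M,\gamma}(C^{7/8})$.*

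It remains to bound the loss from averaging. This is the central step of the upper bound.

**Theorem 9 (Cost of averaging).** *Let $\eta=(\gamma m)^{-1/4}$. Every instance with margin $\gamma$ satisfies*
$$\frac VC\le\sqrt{\frac m\gamma}\;\min\Big\{\sqrt2,\ \ 3\eta+\sqrt{\frac{\alpha(1-\alpha)}4+4\eta}\Big\}.$$

The proof sorts items into three levels by the total dual price of the comparisons they affect. To leading order, only the middle level contributes to $V$. The certificate forces about half of a typical disagreement set into the high level, and the margin forces a further share into the low level. The three levels correspond to the common, group and private blocks of Section 4.1, which is why the constants match (Appendix B.3).

## 6 WORST CASES FOR FRONTIERCUT AND CERTSELECT

We now compare the rules of Anonymous (2026) with this optimum. A *survivor* is a candidate that attains a best score, possibly tied, under some completion. FRONTIERCUT queries an item that separates the most pairs of survivors.

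CERTSELECT adapts the objective of Durmazkeser et al. (2026). It gives each survivor a mass proportional to $\exp(E_b/\tau)$, where $E_b$ counts its correct answers so far and $\tau>0$ is a temperature. Other candidates get no mass. For binary predictions, it queries an informative item that splits the mass most evenly.

**Theorem 10 (FRONTIERCUT).** *For every $M\ge5$, there are binary single-winner instances with an error-free winner and $C\to\infty$ on which FRONTIERCUT uses at least $(\lfloor m/2\rfloor-o(1))C$ labels.*

**Theorem 11 (CERTSELECT).** *For every $M\ge8$ and $0<\gamma<1$, there are binary single-winner instances with margin $\gamma$ and $C\to\infty$ on which CERTSELECT uses at least $(1+(1-\gamma)\lfloor M/4\rfloor-o(1))C$ labels, at every temperature.*

*In both theorems the bound holds under any tie rule, and PILOTCOVER uses $(1+o(1))C$ labels in expectation on the same instances.*

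Both constructions exploit a preference for items shared by two rivals over items specific to one. The rules exhaust these shared blocks although a small certificate does not use them. The excess cost here is avoidable by an online policy, unlike the cost in Theorem 5. Appendix C gives the proofs.

## 7 CONCLUSION

We asked how closely an online policy can approach the smallest completion certificate. Without a margin condition, the factor $M$ obtained by skipping unanimous items is optimal. With a fixed margin below one, the optimal factor has order $\sqrt M$ and an explicit constant, for one winner and for a full cost map. FRONTIERCUT and CERTSELECT remain linear in $M$. A large ratio to a hindsight certificate can thus be unavoidable, as in Theorem 5, or almost entirely removable, as in Theorems 10 and 11.

**Limitations.** The results concern worst-case instances with unit weights, and we report no experiments. They are consistent with the small ratios observed on benchmarks. The constant 15 in Theorem 7 improves on the factor $M$ only when $\gamma M$ exceeds about 225. The sharp constant and the square-root guarantee for cost maps allow an additive term, and our bound on that term is exponential in $M$. We do not determine the optimal ratio under a tolerance.

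## A FULL LOWER-BOUND PROOFS

This appendix proves the results of Section 4.

### A.1 Common Tools

**Binary instances.** In every construction, the winner $a$ predicts 1 on all items. Rival $b$ predicts 0 exactly on a set $\Delta_b$, which is a union of blocks. Distinct blocks are disjoint. We often arrange that
$$|\Delta_b|=2d-1\quad\text{and}\quad\Delta_b\text{ contains }d+q\text{ ones},\qquad q=\lceil\gamma d\rceil.\tag{5}$$
Then $S_a-S_b=2q+1\ge\gamma|\Delta_b|$, so the margin condition holds against $b$. By Equation (1), this comparison is certified exactly when $d$ ones of $\Delta_b$ have been labeled.

**Concentration.** We use the following inequality of Hoeffding (1963). Take $\ell$ draws, with or without replacement, from a finite population with values in an interval of length $h$. Their sum exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(\ell h^2))$. The same bound holds for the lower tail.

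**Lemma 12 (Searching random blocks).** *Suppose each block $Z$ contains a fixed fraction $\vartheta_Z$ of ones, placed uniformly at random and independently across blocks. Suppose a policy labels $L_Z$ items of $Z$ and finds $J_Z$ ones. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le\sqrt{N\ln N}+1$ such that $J_Z\le\vartheta_ZL_Z+\Xi$ for all $Z$.*

*Proof.* Let the policy continue until it has read every item. Given the past, the next label read from $Z$ is a uniform draw from the labels remaining in $Z$. The labels of $Z$, in reading order, are therefore a sample without replacement.

Let $\Xi$ be the largest excess of the number of ones over its mean, among all prefixes of all blocks. There are $N$ nonempty prefixes. Each has excess above $\sqrt{N\ln N}$ with probability at most $N^{-2}$. Since $\Xi\le N$, a union bound gives the claim. ∎

### A.2 Proof of Theorem 5

**Construction.** Put $v=\lfloor m/u\rfloor$ and divide the rivals into $u$ groups, each of size at least $v$. Let $t$ be a large integer, $d=ut$ and $q=\lceil\gamma d\rceil$. For a rival $b$ in group $j$, set $\Delta_b=H\cup B_j\cup Q_b$ with the following blocks.

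| Block | Shared by | Size | Number of ones |
|---|---|---|---|
| $H$ | all rivals | $d-t$ | $d-t$ |
| $B_j$ | group $j$ | $d+t-1-\lceil\alpha d\rceil$ | $t$ |
| $Q_b$ | rival $b$ | $\lceil\alpha d\rceil$ | $q$ |

Since $\gamma\le\alpha<1$, the blocks can hold these ones when $t$ is large. Place the ones uniformly at random within each block. Condition (5) holds for every placement, and the scores do not depend on the placement.

**Hindsight cost.** The block $H$ and the ones of all group blocks form a certificate. Hence $C\le d-t+ut<2d$.

**Online cost.** Write $\vartheta_B$ and $\vartheta_Q$ for the fractions of ones in group and private blocks. As $t\to\infty$,
$$1/\vartheta_B\to(1-\alpha)u+1,\qquad1/\vartheta_Q\to\alpha/\gamma.$$
At stopping, each rival $b$ in group $j$ has $J_{B_j}+J_{Q_b}\ge t$, because $H$ holds only $d-t$ ones. Lemma 12 gives
$$\vartheta_BL_{B_j}+\vartheta_QL_{Q_b}\ge t-2\Xi.$$
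Average this over $v$ rivals of group $j$. It follows that the policy labels at least $(t-2\Xi)\min\{1/\vartheta_B,\,v/\vartheta_Q\}$ items in $B_j$ and the private blocks of the group.

These sets are disjoint across groups. Also $N=O_M(d)$, so $\mathbb E\Xi=o(d)$. Summing over the $u$ groups yields
$$\mathbb E L\ge d\,\min\{(1-\alpha)u,\ \alpha v/\gamma\}-o(d).$$
A $c$-competitive policy has expected cost at most $2cd+K$ for every placement, and hence on average. Letting $t\to\infty$ proves the theorem. ∎

### A.3 Proof of Proposition 6

**(a) Vanishing margin.** Fix an integer $s\ge2$ and let $\gamma=s^{-2}$. For a large integer $q$, set $d=s^2q$ and $t=sq$. Let $\Delta_b=H\cup Q_b$. The common block $H$ consists of $d-t$ ones. Each private block $Q_b$ has $d+t-1$ items, with $t+q$ ones placed at random. Condition (5) holds and $C\le d-t+mt$.

Any certificate contains at least $d-t-q$ items of $H$ and $t$ ones of each $Q_b$. The fraction of ones in $Q_b$ is at most $(t+q)/d$. By Lemma 12, $\mathbb E L_{Q_b}\ge ds/(s+1)-o(d)$. Letting $q\to\infty$ gives
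$$\rho(M,s^{-2})\ge\frac{1-s^{-1}-s^{-2}+ms/(s+1)}{1+(m-1)/s}.$$
The right side tends to $M$ as $s\to\infty$. The ratio $\rho$ is nonincreasing in $\gamma$ and is at most $M$ by Lemma 3. This proves (a).

**(b) Deterministic policies.** Let $q=\lceil\gamma d\rceil$ and $\Delta_b=H\cup Q_b$. Now $H$ consists of $d-1$ ones, and $Q_b$ has $d$ items of which $q+1$ are ones. Condition (5) holds and $C\le d-1+m$.

Answer the first $d-q-1$ queries in each $Q_b$ with 0 and later ones with 1. The resulting transcript is consistent with a fixed labeling of this form, on which the deterministic policy behaves identically. The policy must find a one in each $Q_b$, and it must label at least $d-q-1$ items of $H$. Thus $L\ge M(d-q-1)$. Letting $d\to\infty$ proves (b).

**(c) Tolerance.** Choose an integer $s\ge3$ with $(s-1)/(s+1)\ge\gamma$. Let $\Delta_b=B\cup Q_b$. The common block $B$ has $mt$ items, with $t$ ones placed at random. Each $Q_b$ consists of $smt$ ones. Then $D_{ab}=(s+1)mt$ and $S_a-S_b\ge(s-1)mt$, so the margin is $\gamma$. Set $\epsilon_N=(s+1)mt-2t$.

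By Equation (1), $a$ is certified within tolerance exactly when $t$ ones of every $\Delta_b$ are labeled. The ones of $B$ suffice, so $C\le t$.

If the policy certifies $a$, Lemma 12 gives $L_B/m+L_{Q_b}\ge t-\Xi$ for every $b$. Summing over rivals gives $L\ge m(t-\Xi)$.

Suppose instead that it certifies a rival $b$. Another rival $b'$ exists and has $D_{bb'}=2smt$. Equation (1) requires $2L\ge D_{bb'}-\epsilon_N\ge(s-1)mt$, so $L\ge mt$.

Therefore $\mathbb E L\ge mt-o(t)$, which proves (c). ∎

## B FULL UPPER-BOUND PROOFS

This appendix proves the results of Section 5 and then Theorem 4.

### B.1 Proof of Theorem 7

The policy queries only informative items, so $L\le MC$ by Lemma 3. Let $a$ be the winner, and let $\sigma_b$ be $S_b$ minus the number of items on which $z$ is correct. The value $U_b(O)$ is an integer, is nonincreasing in $O$, and is at least $\sigma_b$. It equals $\sigma_b$ once $F_b\subseteq O$. It is also the largest score of $b$ relative to $z$ over all completions.

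**Step 1: two counting bounds.** Since $z_i$ is a most frequent prediction, $f_i$ is at most the number of candidates that disagree with $a$ on item $i$. Lemma 3 gives
$$\sum_if_i\le\sum_{b\ne a}D_{ab}\le2mC.\tag{6}$$
On an item of $F_a$, at least $M/2$ candidates disagree with $a$. Therefore
$$\tfrac M2\,|F_a\setminus O^*|\le\sum_{b\ne a}|\Delta_{ab}\setminus O^*|\le mC.$$
The set $T=O^*\cup F_a$ thus has at most $3C$ items.

For $b\ne a$, complete the labels outside $T$ with the predictions of $b$. Relative to $z$, candidate $b$ then scores $U_b(T)$ and candidate $a$ scores $\sigma_a$. Since $T$ contains a certificate,
$$U_b(T)\le\sigma_a-1.\tag{7}$$

**Step 2: a potential.** Write $(x)_+=\max\{x,0\}$ and define
$$\Psi(O)=|F_a\setminus O|+\sum_{b\ne a}\big(U_b(O)-\sigma_a+1\big)_+.$$
Every term is nonincreasing in $O$. If $\Psi(O)=0$, the relative score of $a$ is fixed and no rival can reach it, so $O$ is a certificate.

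Labeling an item of $F_b$ lowers $U_b$ by at most two, and other items leave it unchanged. By (7), $U_b(O)-\sigma_a+1\le2|F_b\cap(T\setminus O)|$. Also $F_a\subseteq T$. Summing over all candidates gives
$$\Psi(O)\le2\sum_{i\in T\setminus O}f_i.\tag{8}$$

**Step 3: progress.** Suppose $O$ is not a certificate, and let $b$ be the candidate chosen in the second step of Algorithm 1. We claim that $U_b(O)\ge\sigma_a$. If $F_a\not\subseteq O$, then $a$ is eligible and $U_a(O)\ge\sigma_a$. Otherwise $\Psi(O)>0$ gives a rival $b'$ with $U_{b'}(O)\ge\sigma_a>\sigma_{b'}$, and this rival is eligible. The claim follows because $b$ maximizes $U$.

If $b=a$, the query certainly lowers $\Psi$. If $b\ne a$, call $i\in F_b\setminus O$ *useful* when $i\in F_a$ or $y_i\ne p_{ib}$. Querying a useful item lowers $\Psi$ by at least one. Let $G=S_a-S_b$.

- We have $U_b(O)-\sigma_b\ge G$. Only items of $F_b\setminus O$ with $y_i\ne p_{ib}$ contribute to this difference, each by at most two. Hence at least $G/2$ items are useful.
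- On an item that is not useful, $y_i=p_{ib}\ne z_i=p_{ia}$. So $b$ is right and $a$ is wrong, which happens on at most $(D_{ab}-G)/2$ items.

The random query is therefore useful with probability at least $G/D_{ab}\ge\gamma$.

**Step 4: total cost.** Fix $g>0$. By (6), every item with $f_i>g$ is labeled after at most $2mC/g$ rounds, unless the policy has stopped. At that point (8) gives $\Psi\le2g|T|\le6gC$. Each later random query lowers $\Psi$ by at least $\gamma$ in conditional expectation, so at most $6gC/\gamma$ of them follow in expectation. Allowing for a last incomplete round,
$$\mathbb E L\le2\Big(\frac{2m}g+\frac{6g}\gamma\Big)C+1.$$
With $g=\sqrt{m\gamma/3}$, the right side is $8\sqrt3\sqrt{m/\gamma}\,C+1\le15\sqrt{m/\gamma}\,C$. ∎

### B.2 PILOTCOVER and Proof of Lemma 8

Let $n=|I|$ and $w=n^{1/8}$. All draws use fresh randomness, and repeated items cost nothing.

**Algorithm 2 (PILOTCOVER).**

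1. For each pair with $D_{ab}>0$, label $\lceil\sqrt n\rceil$ uniform draws, with replacement, from $\Delta_{ab}$. In each region, select the candidate with a positive sampled lead over every other member. If some region has none, go to Step 5. Otherwise form the comparisons of Lemma 3 and their cells.
2. Label $\lceil\sqrt n\rceil$ uniform draws, with replacement, from each cell. Let $\hat e_{ki}$ be the resulting sample mean for $\bar e_{ki}$.
3. Among $x\in[0,1]^I$ that are constant on cells, choose a minimizer $\hat x$ of
$$\hat\Phi(x)=\sum_ix_i+w\sum_k\Big(D_k/2-\sum_i\hat e_{ki}x_i\Big)_+.$$
Label a random set $Y$ that contains each item $i$ independently with probability $\hat x_i$.
4. For each $k$ in turn, label uniformly random unlabeled items of $\Delta_k$ until $e_k(O)>D_k/2$ or none remain.
5. If $O$ is not a certificate, label the rest of $I$.

*Proof of Lemma 8.* The cost never exceeds $n$, so we may assume $n\ge\gamma^{-8}$. Then $w\ge1/\gamma$.

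Steps 1 and 2 cost at most $(M^2+2^m)\lceil\sqrt n\rceil$. A sampled difference between a regional winner and a rival lies in $[-1,1]$ and has mean at least $\gamma$. By Hoeffding's inequality, Step 1 fails to select the true winners with probability at most $M^2e^{-\gamma^2\sqrt n/2}$. This event contributes $O_{M,\gamma}(1)$ to the expected cost. We condition on its complement.

Define $\Phi$ like $\hat\Phi$, with $\bar e$ in place of $\hat e$. Each estimate has expected absolute error at most $n^{-1/4}$. Hence
$$\mathbb E\sup_x|\hat\Phi(x)-\Phi(x)|\le wmn^{3/4}=mn^{7/8}.$$
A cell-constant optimum of (4) has $\Phi=V$, so $\mathbb E\Phi(\hat x)\le V+2mn^{7/8}$.

In Step 4, while $e_k(O)\le D_k/2$, the next item has mean evidence at least
$$\frac{(1+\gamma)D_k/2-e_k(O)}{D_k-e_k(O)}\ge\gamma.$$
Thus comparison $k$ is eventually certified, and Step 5 costs nothing. The evidence gained while processing $k$ is at most $(D_k/2-e_k(Y))_++1$. The expected number of draws for $k$ is at most $1/\gamma$ times the expectation of this quantity.

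Given $\hat x$, the variable $e_k(Y)$ has variance at most $n$. Its mean is $\sum_i\bar e_{ki}\hat x_i$, because $\hat x$ is constant on cells. Since $w\ge1/\gamma$, Steps 3 and 4 together cost at most $\Phi(\hat x)+m(\sqrt n+1)/\gamma$ in conditional expectation. Adding the costs and using $n\le MC$ completes the proof. ∎

### B.3 Proof of Theorem 9

Put $X=m/\gamma$. Let $x$ be optimal in (4), and let $\lambda_k\ge0$ be optimal dual multipliers. Define
$$\Lambda_i=\sum_{k:\,i\in\Delta_k}\lambda_k,\qquad W_i=\sum_k\lambda_ke_{ki},\qquad\bar W_i=\sum_k\lambda_k\bar e_{ki}.$$
The values $\Lambda_i$ and $\bar W_i$ are constant on cells, and $0\le W_i\le\Lambda_i$. Linear programming duality gives
$$V=\sum_k\lambda_kD_k/2-\sum_i(\bar W_i-1)_+.\tag{9}$$
By complementary slackness, $\bar W_i\le1$ whenever $x_i<1$, and constraint $k$ is tight whenever $\lambda_k>0$. Below, $k$ ranges over comparisons with $\lambda_k>0$.

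**Step 1: prices are bounded.** Tightness and Lemma 3 give
$$\sum_i\bar e_{ki}(1-x_i)\ge\gamma D_k/2,\qquad\sum_{i\in\Delta_k}(1-x_i)\le D_k/2.\tag{10}$$
The second inequality uses $\sum_{i\in\Delta_k}x_i\ge\sum_i\bar e_{ki}x_i=D_k/2$.

Let $\mu_k=\max\{1,\lambda_k\}$. If $x_i<1$, then $\lambda_k\bar e_{ki}\le\bar W_i\le1$, and so
$$\mu_k\bar e_{ki}\le1.\tag{11}$$
Multiplying the first inequality of (10) by $\mu_k$ and applying (11) and the second inequality shows that $\mu_k\le1/\gamma$. Consequently
$$\sum_i\Lambda_i=\sum_k\lambda_kD_k\le2XC.\tag{12}$$

**Step 2: a bound for each cell.** Since $O^*$ is a certificate, $\sum_k\lambda_kD_k/2\le\sum_{i\in O^*}W_i$. Substituting into (9) and grouping by cells $Z$ gives
$$V\le\sum_Z\Big[\sum_{i\in Z\cap O^*}W_i-\Big(\sum_{i\in Z}W_i-|Z|\Big)_+\Big]\le\sum_Z\min\big\{|Z|,\ \Lambda_Z|Z\cap O^*|\big\},\tag{13}$$
where $\Lambda_Z$ is the common value of $\Lambda_i$ on $Z$.

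A minimum of two nonnegative numbers is at most their geometric mean. By Cauchy–Schwarz, the cells making up any set $I'$ contribute at most
$$\Big(|I'\cap O^*|\sum_{i\in I'}\Lambda_i\Big)^{1/2}\tag{14}$$
to the right side of (13). With $I'=I$, inequality (12) gives $V\le\sqrt{2X}\,C$. This is the first bound of the theorem.

**Step 3: three price levels.** Set
$$\ell_0=\eta\sqrt X=m^{1/4}\gamma^{-3/4},\qquad\ell_1=X^{3/4}\ge\ell_0.$$
Divide $I$ into $I_{\rm low}$, $I_{\rm mid}$ and $I_{\rm high}$ according to whether $\Lambda_i\le\ell_0$, $\ell_0<\Lambda_i\le\ell_1$ or $\Lambda_i>\ell_1$. Each level is a union of cells.

In (13), the low level contributes at most $\ell_0C$. The high level contributes at most $|I_{\rm high}|\le2XC/\ell_1$, by (12). Write $C'=|I_{\rm mid}\cap O^*|$. Applying (14) to the middle level yields
$$V\le\ell_0C+\frac{2XC}{\ell_1}+\Big(C'\sum_k\lambda_k|\Delta_k\cap I_{\rm mid}|\Big)^{1/2}.\tag{15}$$

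**Step 4: the middle part of a disagreement set.** Define two error terms,
$$t_k=|(\Delta_k\cap O^*)\setminus I_{\rm high}|,\qquad\varepsilon_k=\sum_{i\notin I_{\rm low}}\bar e_{ki}(1-x_i).$$
Their weighted sums satisfy
$$\sum_k\lambda_kt_k=\sum_{i\in O^*\setminus I_{\rm high}}\Lambda_i\le\ell_1C,\tag{16}$$
$$\sum_k\lambda_k\varepsilon_k=\sum_{i\notin I_{\rm low}}\bar W_i(1-x_i)\le|I\setminus I_{\rm low}|\le\frac{2XC}{\ell_0}.\tag{17}$$
Inequality (17) uses complementary slackness and then (12).

More than half of $\Delta_k$ lies in $O^*$, so $|\Delta_k\cap O^*\cap I_{\rm high}|\ge D_k/2-t_k$. The certificate has at most $C-C'$ items in the high level. Therefore
$$|\Delta_k\cap I_{\rm high}|\ge D_k/2-t_k,\qquad D_k/2\le C-C'+t_k.$$
For the low level, (10) and (11) give
$$|\Delta_k\cap I_{\rm low}|\ge\mu_k\sum_{i\in I_{\rm low}}\bar e_{ki}(1-x_i)\ge\mu_k\big(\gamma D_k/2-\varepsilon_k\big).$$
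Subtract the high and low parts from $D_k$. Since $0\le1-\gamma\mu_k\le1$, we obtain
$$|\Delta_k\cap I_{\rm mid}|\le(1-\gamma\mu_k)\frac{D_k}2+t_k+\frac{\varepsilon_k}\gamma\le(1-\gamma\mu_k)(C-C')+2t_k+\frac{\varepsilon_k}\gamma.\tag{18}$$

**Step 5: the constant.** The number $\gamma\mu_k$ lies in $[\gamma,1]$. On this interval, $s(1-s)$ is largest at $s=\alpha$. Hence
$$\lambda_k(1-\gamma\mu_k)\le\mu_k(1-\gamma\mu_k)\le\alpha(1-\alpha)/\gamma.$$
Multiply (18) by $\lambda_k$, sum over at most $m$ comparisons, and apply (16) and (17):
$$\sum_k\lambda_k|\Delta_k\cap I_{\rm mid}|\le X\alpha(1-\alpha)(C-C')+2\ell_1C+\frac{2XC}{\gamma\ell_0}.$$
Now $C'(C-C')\le C^2/4$ and $C'\le C$. Substituting into (15) gives
$$\frac VC\le\ell_0+\frac{2X}{\ell_1}+\Big(\frac{X\alpha(1-\alpha)}4+2\ell_1+\frac{2X}{\gamma\ell_0}\Big)^{1/2}.$$
Finally, $1/(\gamma\ell_0)=\eta$ and $X^{-1/4}\le\eta$. The first two terms total at most $3\eta\sqrt X$, and the last two terms under the root total at most $4\eta X$. This proves the second bound. ∎

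### B.4 Proof of Theorem 4

**Upper bounds.** For every $\delta>0$, the error term in Lemma 8 is at most $\delta C$ plus a constant depending on $M$, $\gamma$ and $\delta$. Hence $\rho_{\rm map}$ is at most the bound on $V/C$ in Theorem 9. It is also at most $M$ by Lemma 3. This gives the upper bound in (a). For $\gamma\le\gamma_0$, the product $\alpha(1-\alpha)$ is bounded away from zero. The second bound of Theorem 9 is then $(1+O(\eta))\rho_0$, as required in (b).

**Lower bound in (a).** Here $\alpha=1/2$, so Theorem 5 gives $\rho\ge\frac14\min\{u,\lfloor m/u\rfloor/\gamma\}$. Take $u=\min\{m,\lfloor\sqrt{m/\gamma}\rfloor\}$. Then
$$u\ge\tfrac12\min\{m,\sqrt{m/\gamma}\},\qquad\frac{\lfloor m/u\rfloor}\gamma\ge\frac m{2u\gamma}\ge\tfrac12\sqrt{m/\gamma}.$$

**Lower bound in (b).** Let $v_*=\sqrt{\gamma m(1-\alpha)/\alpha}$ and $u_*=m/v_*$. Then $u_*\ge v_*$ and
$$(1-\alpha)u_*=\alpha v_*/\gamma=2\rho_0.$$
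If $v_*\ge1$, take $u=\lfloor u_*\rfloor$, which lies in $[1,m]$. We have $u\ge u_*-1$ and $\lfloor m/u\rfloor\ge v_*-1$. Theorem 5 gives $\rho\ge(1-1/v_*)\rho_0$. This inequality is trivial when $v_*<1$. For $\gamma\le\gamma_0$ we have $1/v_*=O((\gamma m)^{-1/2})$, which completes the proof. ∎

## C PROOFS FOR FRONTIERCUT AND CERTSELECT

This appendix proves the results of Section 6, using the binary conventions of Appendix A.1. In both constructions the labels are constant on every cell. The indicator of $O^*$ is then feasible in (4), so $V\le C$. Lemma 8 shows that PILOTCOVER uses $(1+o(1))C$ labels in expectation. It remains to analyze the two rules.

### C.1 Proof of Theorem 10

Divide the rivals into $u=\lfloor m/2\rfloor\ge2$ groups of size two, with one group of size three if $m$ is odd. For a rival $b$ in group $j$, let $\Delta_b=H\cup B_j\cup Q_b$, where
$$|H|=d,\qquad|B_j|=d-2,\qquad|Q_b|=1.$$
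Every label is 1, so $a$ makes no errors. Each comparison needs $d$ ones and $H$ supplies them. Hence $C=d$.

Suppose that only items of group blocks have been labeled. We claim that every candidate survives. The true winner always does. For a rival $b$ in group $j$, complete the labels with its own predictions. It is then wrong only on labeled items of $B_j$, of which there are at most $d-2$.

- Against $a$, it gains $d$ on $H$.
- Against a rival in another group $j'$, it gains $d-2$ on $B_{j'}$.
- Against a rival in its own group, it loses on no item.

So $b$ attains a best score, which proves the claim.

When all candidates survive, an item of $H$ or $Q_b$ separates $M-1$ pairs. An item of $B_j$ separates $2(M-2)$ or $3(M-3)$ pairs, and both numbers exceed $M-1$ for $M\ge5$. By induction, FRONTIERCUT labels all $u(d-2)$ items of the group blocks before any other item. ∎

### C.2 Proof of Theorem 11

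**Construction.** Let $u=\lfloor M/4\rfloor\ge2$ and $q=\lceil\gamma d\rceil$, with $d$ large. Form $u$ pairs of rivals. For a rival $b$ in pair $j$, let $\Delta_b=H\cup B_j\cup Q_b$, where

- $H$ consists of $d-1$ ones;
- $B_j$ consists of $d-q-1$ zeros;
- $Q_b$ consists of $q+1$ ones.

Condition (5) holds for these *paired rivals*. Each remaining rival is a *near copy* that differs from $a$ on one private item, labeled 1. The margin is $\gamma$. The block $H$ and one private item per rival form a certificate, so $d\le C\le d-1+m$.

Define the *balance* of an item as the smaller of the two masses predicting 0 and 1. CERTSELECT queries an item of maximum balance. Before stopping, this maximum is positive. Indeed, some rival survives, and it must disagree with $a$ on an unlabeled item, since otherwise its deficit would be final.

**The block $H$ is exhausted first.** Consider the period in which only items of $H$ and private items of near copies have been labeled, and $H$ is not exhausted. By symmetry, all paired rivals have equal mass. Let $\omega$ be their total mass. We show by induction that $\omega\le1/2$ and that no item of any $B_j$ or $Q_b$ is chosen. Initially $\omega=2u/M\le1/2$.

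If $\omega=0$, those items have balance zero, and $\omega$ stays zero. Otherwise an item of $H$ has balance $\omega$. Items of $B_j$ and $Q_b$ have the smaller balances $\omega/u$ and $\omega/(2u)$, so they are not chosen. Two cases remain.

- The query lies in $H$. It raises the weights of $a$ and the near copies and leaves the weights of paired rivals unchanged. A near copy whose private item is unlabeled has made no error, so it still survives. Thus $\omega$ does not increase.
- The query is the private item of a near copy. That candidate's mass must be at least $\omega$, and it equals the mass of $a$. So $a$ alone has at least the total weight of the paired rivals. They and $a$ all answer this item correctly, so the inequality persists. Thus $\omega\le1/2$ afterward.

**Every block $B_j$ is exhausted.** Once $H$ is labeled, the observed lead of $a$ over each paired rival always remains at least $(d-1)-(d-q-1)=q\ge1$.

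Fix a pair $\{b,b'\}$ with block $B_j$. The policy must query $Q_b\cup Q_{b'}$, because $H\cup B_j$ contains only $d-1$ ones. Consider its first such query, which occurs after $H$ is exhausted. Until then $b$ and $b'$ are symmetric, so they have a common mass $\pi$. The chosen item has positive balance, so $\pi>0$. Since $a$ has larger mass than each of them, $\pi<1/3$.

The chosen item has balance $\pi$. An unlabeled item of $B_j$ would have balance $\min\{2\pi,1-2\pi\}>\pi$. Hence $B_j$ is already fully labeled.

It follows that $L\ge d-1+u(d-q-1)$. Dividing by $C\le d-1+m$ and letting $d\to\infty$ gives the ratio $1+(1-\gamma)u$. ∎
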